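\documentclass[11pt]{amsart}

\usepackage{amssymb,stmaryrd}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{con}[thm]{Construction}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\dbl}[1]{\mathbb{#1}}
\newcommand{\Rel}{\mathbb{R}\mathbf{el}}
\newcommand{\Set}{\mathbf{Set}}
\newcommand{\proto}{\nrightarrow}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\Ans}{\operatorname{Ans}}
\newcommand{\AnsR}{\operatorname{Ans}^{\Rel}}
\newcommand{\cO}{\mathcal O}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\Sub}{\mathrm{Sub}}
\newcommand{\St}{\mathit{St}}
\newcommand{\Err}{\mathit{Err}}
\newcommand{\imp}{\Rightarrow}

\title[Description Logic in Double-Categorical Schemas]{The Expressive Power of Description Logic in Double-Categorical Database Schemas}
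\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A double olog with dependent products, strong tabulators and distributive coproducts interprets the description logic $\mathcal{ALC}$. It is determined here exactly which unary queries finite ontologies define under this semantics. Databases are finite, with unary and binary tables, and an answer must hold in every model in every such olog. Ontologies without negation or falsum define precisely the queries that are recursively enumerable, closed under homomorphisms, and dependent only on the connected component of the answer. Negation and falsum add only the complement of a finite constraint satisfaction problem. The universal role removes the restriction to components, and description logic then defines the same certain-answer queries as all of first-order logic. In the set-theoretic semantics, by contrast, every $\mathcal{ALC}$ query lies in coNP. For ontologies without negation or falsum, the possible pairs of answers in the two semantics are classified as well. Both dependent products and coproducts are needed: without the connectives supplied by either one, every $\mathcal{ALC}$ query can be evaluated in polynomial space.
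\end{abstract}

\maketitle

\section{Introduction}

Double ologs were introduced in \cite{LP25} as database schemas that carry their own query operations. They are `double categories of relations' \cite{Lam22}, and their data instances are structure-preserving double functors into $\Rel$. Lambert \cite{Lam26} adds dependent products, strong tabulators and distributive coproducts, calls the result a \emph{FOML double olog}, and ends by interpreting in it the description logic $\mathcal{ALC}$. A theme of that paper is that whatever is established in the schema is inherited by all of its instances. The present paper asks what a schema written in description logic can establish, and how this compares with what is true in its instances.

For a description logic these are basic questions, since such languages are designed to say little enough that reasoning remains feasible. The standard measure is the class of \emph{ontology-mediated queries}. One fixes a finite ontology and a concept, and returns those entries of a database that belong to the concept in every model of the ontology and the data. For models in sets, Bienvenu, ten Cate, Lutz and Wolter \cite{BCLW14} showed that the resulting queries are the complements of finite constraint satisfaction problems with a marked element. In particular, they lie in coNP.

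For models in FOML double ologs the answer is very different. Any recursively axiomatized first-order theory gives a query that is recursively enumerable (r.e.) and closed under homomorphisms. An $\mathcal{ALC}$ ontology without $\neg$ and $\bot$ is moreover unable to pass information between connected components of the data. Our main result (Theorem~\ref{thm:positive}) is that there is no other limitation: every unary query with these three properties is defined by a finite ontology of this kind. Thus a language with one free variable can search a database for any effectively listed family of connected patterns, of unbounded size and treewidth. The ontologies use concept and role names that do not occur in the data, as is also allowed in \cite{BCLW14}.

The cause is that the logic of a double olog is intuitionistic. Dependent products give implication, and under an implication one may \emph{suppose} that an entry carries a label and later recognize the entry by it. With infinitely many labels and axioms, this suffices to search for homomorphisms (Section~\ref{sec:hypotheses}). Implication and disjunction together generate infinitely many independent propositions from finitely many, one for each word over an alphabet (Section~\ref{sec:words}). Finally, the two modalities together carry a truth value unchanged along a role. A finite ontology can therefore run an automaton whose registers hold these propositions, and in this way assert the infinitely many axioms (Section~\ref{sec:finite}).

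The closest earlier characterization is that of Rudolph and Thomazo \cite{RT15}, who showed that existential rules define exactly the r.e.\ queries closed under homomorphisms; see also \cite{ZZY16,BCKRT21}. Hypothetical reasoning as a query mechanism is due to the intuitionistic logic programming literature, where completeness theorems were obtained with the help of negation as failure \cite{BMV89,Bon90}. All of these languages allow unguarded rules and auxiliary predicates of any arity. The logic studied here is the multimodal form of the intuitionistic modal logic of Fischer Servi and Simpson \cite{FS84,Sim94}, considered as a description logic in \cite{dP06}. Validity in the basic modal system is decidable \cite{Sim94}, as it is for its transitive extensions \cite{GKMS26,Pia26}, whereas the full two-variable fragment of intuitionistic logic is undecidable \cite{KKZ05}. We know of no earlier description of the queries this logic defines.

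Several devices in the proof have a history. Carrying truth values along roles to generate a tree of words is the standard route to undecidability in fuzzy description logic \cite{BDP15}. Formulas naming the points of a descending frame are a classical tool \cite{CZ97}, and Rybakov \cite{Ryb08} attaches such frames to a model in order to eliminate variables. Theorem~\ref{thm:finite} is in the spirit of finite axiomatization by additional predicates \cite{CV58}.

The main results are the following. Throughout, databases are finite and have unary and binary tables, queries are unary unless stated otherwise, and an ontology is \emph{positive} if it omits $\neg$ and $\bot$.
\begin{enumerate}
\item Positive ontologies define exactly the queries that are r.e., homomorphism-closed and local to connected components (Theorem~\ref{thm:positive}).
\item Arbitrary ontologies define exactly the unions of such a query with the complement of a finite constraint satisfaction problem (Theorem~\ref{thm:general}).
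\item With the universal role, and a disjunction of concept assertions as the goal, one obtains exactly the r.e.\ homomorphism-closed queries of each positive arity (Theorem~\ref{thm:universal-role}).
\item For positive ontologies, the query defined in double ologs is contained in the one defined in $\Rel$, and nothing else relates them (Theorem~\ref{thm:pairs}). Whether they agree is $\Pi^0_2$-complete (Corollary~\ref{cor:pi2}).
\item Without $\forall$ and $\neg$ the two semantics agree. Without $\sqcup$ every query is in PSPACE, and some are PSPACE-complete (Theorem~\ref{thm:fragments}).
\end{enumerate}
Double-categorical terminology follows \cite{Lam26}, and \cite{Jac99} is the reference for fibrational semantics. The shops in the opening example are borrowed from the same fictional setting as the examples of \cite{Lam26}.

\tableofcontents

\part{Ontologies \& Queries}

This first part sets up the problem and proves the upper bounds on expressive power. It begins with a small table on which the two semantics already disagree. Certain answers in double ologs are then reduced to intuitionistic derivability, and the properties shared by all definable queries are established.

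\section{A Query Beyond Set Semantics}
\label{sec:example}

Consider a role $R$ recording which apothecary supplies which:
\[
\begin{tabular}{| l | l |}
\hline\multicolumn{2}{| c |}{\bf Supplies}\\
\hline {\bf Supplier} & {\bf Customer}\\
\hline Arcadia's Cauldron & Elgrim's Elixirs\\
\hline Arcadia's Cauldron & The White Phial\\
\hline Elgrim's Elixirs & The White Phial\\
\hline The Hag's Cure & Grave Concoctions\\
\hline Grave Concoctions & Grave Concoctions\\
\hline
\end{tabular}
\]
Let $X$ be a concept name about which nothing is known, and ask which shops must belong to
\[
C=\exists R.(X\imp\exists R.X).
\]
Implication is not a connective of $\mathcal{ALC}$, but it will be seen to be definable. A shop that supplies itself satisfies $X\imp\exists R.X$ whatever $X$ may be. So The Hag's Cure and Grave Concoctions are answers. In sets, Arcadia's is an answer too. If $X$ holds of The White Phial, then Elgrim's satisfies the implication; and otherwise The White Phial does.

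That last argument uses excluded middle. To see that this is unavoidable, take a Kripke model with a root and, above it, one world for each shop $b$. Let $X$ hold of nothing at the root, and of $b$ alone at the world of $b$. At the root, $X\imp\exists R.X$ holds of $b$ exactly when $R(b,b)$. Hence, on this or any other table, $C$ is forced in all Kripke models precisely of the shops that supply a self-supplier. No ontology defines this query in sets (Example~\ref{exa:not-template}). Supposing $X$ has served to test two entries for equality, and the rest of the paper develops this observation.

\section{Certain Answers in Double Ologs}
\label{sec:answers}

\textbf{Concepts} are generated from concept names $A$ and role names $R$ by
\[
C,E ::= \top\mid\bot\mid A\mid\neg C\mid C\sqcap E\mid C\sqcup E\mid\exists R.C\mid\forall R.C .
\]
This is $\mathcal{ALC}$, the attributive concept language of \cite[\S14]{Lam26}. An \textbf{ontology} is a finite set of inclusions $C\sqsubseteq E$. It is \textbf{positive} if neither $\neg$ nor $\bot$ occurs in it.

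Recall that a FOML double olog $\dbl D$ is a double olog with strong tabulators, right adjoints to restriction satisfying Beck-Chevalley, and globally distributive cocartesian structure. The one fact about it that we need is from \cite[\S14]{Lam26}: the posets of propositions $\dbl D(x,1)$ form a first-order fibration, so that intuitionistic first-order logic is sound in them \cite[\S4.3]{Jac99}.

An \textbf{interpretation} in $\dbl D$ consists of an object $x$, a proposition $\sem A\colon x\proto1$ for each concept name and a proarrow $\sem R\colon x\proto x$ for each role name. (In the reference a concept is presented by a monic into $x$, which we identify with its extension $x\proto 1$.) The propositional connectives are those of the Heyting algebra $\dbl D(x,1)$. The quantifiers are the modalities of \cite[\S8]{Lam26}:
\[
\sem{\exists R.C}=\textstyle\coprod_d c^*\sem C\qquad\qquad\sem{\forall R.C}=\prod_d c^*\sem C
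\]
where $d$ and $c$ are the legs of the tabulator of $\sem R$. As a binary predicate, $R$ is $\hat R=\coprod_{\langle d,c\rangle}\top$.

\begin{defi}
Fix a \textbf{data signature} $\cS$, that is, a finite set of concept and role names. A \textbf{database} $D$ is a finite nonempty $\cS$-structure. Let $\cO$ be an ontology, which may use names outside $\cS$. A \textbf{model} of $\cO$ and $D$ is an interpretation with $\sem C\leq\sem E$ for each inclusion $C\sqsubseteq E$ of $\cO$, together with a global element $1\to x$ for each element of $D$, such that all facts $A(b)$ and $R(b,c)$ of $D$ are valid. For a concept $C$, the \textbf{certain answers} are
\[
\Ans(\cO,C)(D)=\{a\in D\mid C(a)\text{ is valid in every model of $\cO$ and $D$}\},
\]
where models in all FOML double ologs are considered. Considering only models in $\Rel$ gives $\AnsR(\cO,C)(D)$.
\end{defi}

Models in $\Rel$ are the usual set-theoretic ones, and they are what data instances produce. So $\Ans$ records what holds as a property of the schema, and $\AnsR$ records what holds in all instances. A model may have more elements and more facts than $D$, and distinct elements of $D$ need not remain distinct.

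\begin{rem}\label{rem:size}
Double ologs are required to be small and finitely presented. We understand a presentation of a FOML double olog to generate under all of the FOML operations. The requirement then has no effect on $\Ans$. The finitely many symbols and axioms of $\cO$, $C$ and $D$ present one such olog, and its canonical functor into any other model, small or not, preserves validity.
\end{rem}

Concepts are read as first-order formulas in the usual way, with $(\exists R.C)(x)$ standing for $\exists y\,(R(x,y)\wedge C(y))$ and $(\forall R.C)(x)$ for $\forall y\,(R(x,y)\imp C(y))$. A database is read as the set of its facts, with its elements as constants. Write $\vdash$ for intuitionistic derivability. A \textbf{Kripke model} has a poset $W$ of worlds, with domains and relations that increase along the order. An implication or a universal quantification holds at a world when its classical clause holds at that world and at all later ones.

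\begin{prop}\label{prop:derivable}
The following are equivalent:
\begin{enumerate}
\item $a\in\Ans(\cO,C)(D)$;
\item $C(a)$ holds at every world of every Kripke model of $\cO$ and $D$;
\item $\cO,D\vdash C(a)$.
\end{enumerate}
The same is true of disjunctions $C_1(a_1)\vee\dots\vee C_k(a_k)$.
\end{prop}
\begin{proof}
Factor $d$ and $c$ through $\langle d,c\rangle$. Frobenius reciprocity gives $\coprod_{\langle d,c\rangle}\langle d,c\rangle^*=\hat R\wedge-$, and taking right adjoints gives $\prod_{\langle d,c\rangle}\langle d,c\rangle^*=\hat R\imp-$. Therefore
\[
\textstyle\coprod_dc^*\sem C=\coprod_{\pi_1}(\hat R\wedge\pi_2^*\sem C)\qquad\qquad\prod_dc^*\sem C=\prod_{\pi_1}(\hat R\imp\pi_2^*\sem C).
\]
So every concept is interpreted as its first-order reading, and (3) implies (1) by soundness.

A Kripke model is a structure in the topos $\Set^W$, and forcing agrees with the interpretation by subobjects. Relations in this topos form a `double category of relations' with strong tabulators \cite{Lam22,HN25}. Restriction is pullback of subobjects, so it has right adjoints satisfying Beck-Chevalley. Coproducts are disjoint and stable, which gives the distributive cocartesian structure. By Remark~\ref{rem:size}, (1) implies (2). Finally, (2) implies (3) by Kripke's completeness theorem \cite[Chapter 2]{TvD88}. Nothing in the argument depends on the form of the conclusion $C(a)$.
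\end{proof}

Models in $\Rel$ are the Kripke models with one world. The proposition holds with the same proof if we admit the \textbf{universal role} $U$. This is interpreted as the top proarrow $x\proto x$ and read as the formula $\top$. It will be used only where it is explicitly mentioned.

Two abbreviations will be needed. First, write $C\approx_RE$ for the pair of inclusions
\[
C\sqsubseteq\forall R.E\qquad\qquad\exists R.E\sqsubseteq C.
\]
Together they say that $R(x,y)$ implies $C(x)\Leftrightarrow E(y)$. Second, we allow concepts $C\imp E$, which is justified as follows.

\begin{lem}[Implication]\label{lem:implication}
Let $J$ be a new role name. The inclusions
\[
\exists J.\top\sqsubseteq C\qquad E\sqsubseteq\forall J.E\qquad C\sqcap\forall J.E\sqsubseteq E
\]
prove that $\forall J.E$ is equivalent to $C\imp E$. Every Kripke model can be made to satisfy them by a suitable interpretation of $J$, with nothing else changed.
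\end{lem}
\begin{proof}
The third inclusion is one direction. For the other, assume $C(x)\imp E(x)$ and $J(x,y)$. The first inclusion gives $C(x)$, hence $E(x)$, and the second gives $E(y)$. In a given model, let $J$ consist at each world of the pairs $(z,z)$ such that $C(z)$ holds there. Then $\exists J.\top$ is $C$ and $\forall J.E$ is $C\imp E$, so all three inclusions hold.
\end{proof}

An ontology containing implications will stand for the one obtained by eliminating them in this way, innermost first. The elimination introduces none of $\neg$, $\bot$ and $\sqcup$.

\section{Locality \& Templates}
\label{sec:locality}

Write $D_a$ for the connected component of $a$ in $D$, the direction of roles being ignored.

\begin{defi}
A \textbf{query} $Q$ assigns to each database $D$ a subset $Q(D)\subseteq D$. It is
\begin{enumerate}
\item \textbf{r.e.} if the set of pairs $(D,a)$ with $a\in Q(D)$ is recursively enumerable;
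\item \textbf{homomorphism-closed} if $h(Q(D))\subseteq Q(D')$ for each homomorphism $h\colon D\to D'$;
\item \textbf{local} if $a\in Q(D)$ is equivalent to $a\in Q(D_a)$.
\end{enumerate}
A \textbf{template} is a finite, possibly empty, $\cS$-structure $T$. Call $Q$ a \textbf{template query} if there are a template $T$ and a subset $T_0\subseteq T$ such that $a\notin Q(D)$ exactly when some homomorphism $D\to T$ sends $a$ into $T_0$.
\end{defi}

Template queries are in coNP, since a homomorphism certifies a non-answer.

\begin{con}[Sums]\label{con:sum}
Take finitely many rooted Kripke models $\mathfrak M_i$ on posets $W_i$. Their \textbf{sum} is the model on $\prod_iW_i$ whose structure at $w$ is the disjoint union of the structures $\mathfrak M_i(w_i)$. Each projection is monotone, and each $v\geq w_i$ is the projection of some $w'\geq w$. By induction on concepts, an element of $\mathfrak M_i(w_i)$ satisfies the same concepts at $w$ as it did at $w_i$. In particular, a sum of models of $\cO$ is a model of $\cO$.
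\end{con}

\begin{prop}\label{prop:necessary}
The query $\Ans(\cO,C)$ is r.e.\ and homomorphism-closed, even when the universal role is allowed. If $\cO$ is positive and the universal role is not used, then $\Ans(\cO,C)$ and $\AnsR(\cO,C)$ are local.
\end{prop}
\begin{proof}
Derivations can be enumerated. Replacing each constant $b$ by $h(b)$ turns a derivation from $D$ into one from $D'$. This proves the first statement.

Every model of $D$ is a model of $D_a$, which gives one half of locality. For the other, take a rooted model of $\cO$ and $D_a$ in which $C(a)$ fails at the root. Consider the model with one world and one element $*$, in which every concept name holds of $*$ and every role holds of $(*,*)$. Every positive concept holds of $*$, so this is a model of $\cO$. Form the sum of the two and send $D\setminus D_a$ to $*$. The result is a model of $\cO$ and $D$ refuting $C(a)$. It has one world if the first model did.
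\end{proof}

The second half of the next result is from \cite{BCLW14}. The first half says that consistency, unlike entailment, remains a finite constraint satisfaction problem in double ologs.

\begin{prop}\label{prop:template}
For each ontology $\cO$ there is a template $T$ such that $\cO$ and $D$ have a rooted Kripke model if, and only if, there is a homomorphism $D\to T$. Moreover, each $\AnsR(\cO,C)$ is a template query.
\end{prop}
\begin{proof}
Let $\Sub$ consist of the subconcepts of $\cO$ and $C$, together with the concept names of $\cS$. Call $t\subseteq\Sub$ \emph{stable} if some rooted model of $\cO$ has an element at its root that satisfies, at every world, exactly those members of $\Sub$ which lie in $t$. Let $T$ be the set of stable subsets. Put $A(t)$ when $A\in t$. Put $R(t,t')$ when
\[
\forall R.E\in t\text{ implies }E\in t',\qquad\text{and}\qquad E\in t'\text{ and }\exists R.E\in\Sub\text{ imply }\exists R.E\in t.
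\]

In a model of $\cO$ and $D$, choose a world at which the greatest possible number of the assertions $E(b)$ hold, for $E\in\Sub$ and $b\in D$. No more of them hold at later worlds. Sending $b$ to the set of members of $\Sub$ that it satisfies there is thus a homomorphism $D\to T$.

Conversely, let $h\colon D\to T$ be a homomorphism. For each $b\in D$ choose a model and an element $z_b$ showing that $h(b)$ is stable. Form the sum of these models. Then add $R(z_b,z_c)$ at all worlds for each fact $R(b,c)$. By induction, no member of $\Sub$ changes its extension. Indeed, if a new edge witnesses $\exists R.E$ at $z_b$, then $E\in h(c)$, so $\exists R.E$ held already. And if $\forall R.E$ held of $z_b$ at some world, then it lies in $h(b)$, so $E$ holds of $z_c$ at every world. We thus have a model of $\cO$ and $D$.

For the last statement, repeat the argument with one-world models only, and take $T_0=\{t\mid C\notin t\}$.
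\end{proof}

\begin{exa}\label{exa:not-template}
The query of Section~\ref{sec:example} is not a template query. Suppose it were given by $(T,T_0)$. Let $a$ supply more than $|T|$ shops, each of which supplies all the others but not itself. Then $a$ is not an answer, so some homomorphism $h$ has $h(a)\in T_0$. Two of the shops have the same image $t$, whence $R(h(a),t)$ and $R(t,t)$. But then $a$ is not an answer in the database $\{R(a,b),R(b,b)\}$ either, which is false.
\end{exa}

\part{Computation \& Completeness}

This second part proves that the conditions just found are sufficient. A query is first expressed by an infinite propositional program. Programs are then compressed into finite ontologies. The characterization theorems follow, together with the comparison between schemas and instances. The part ends by showing that neither dependent products nor coproducts can be spared.

\section{Homomorphisms as Hypotheses}
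\label{sec:hypotheses}

In this section and the next two, propositional formulas are built from $\top$, $\wedge$, $\vee$ and $\imp$ only.

\begin{defi}
Let $\bar Z$ be a finite list of concept names, and let $p_1,p_2,\dots$ be propositional variables. A \textbf{program} $\Theta$ consists of finitely many propositional formulas $\theta_j(\bar Z,y_1,\dots,y_m)$, its \textbf{shapes}, and for each shape an r.e.\ set $I_j$ of $m$-tuples of positive integers. Its \textbf{clauses} are the formulas $\theta_j(\bar Z,p_{i_1},\dots,p_{i_m})$ with $(i_1,\dots,i_m)\in I_j$.

A \textbf{model} of $\Theta$ on a poset $W$ and a nonempty set $\Delta$ gives an up-set $\sem{p_i}\subseteq W$ for each $i$, and an up-set $\sem Z_b\subseteq W$ for each $Z$ in $\bar Z$ and $b\in\Delta$. For each $b$, every clause must hold at every world.
\end{defi}

Note that the variables $p_i$ are shared by all elements $b$. They will serve as labels $e_i$ and as goals $g_s$. The hypothesis $e_i\imp X(b)$ is to be read as \emph{label $i$ has been put on $b$}.

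\begin{con}\label{con:program}
Let $\cK$ be an r.e.\ set of pointed databases. Take new concept names $G$, $X$, and $N_\sigma$ for $\sigma\in\cS$. The \textbf{link axioms} are
\[
A\sqsubseteq N_A\qquad\qquad\exists R.X\sqsubseteq N_R
\]
for the concept names $A$ and role names $R$ of $\cS$.

Number the elements of each $K\in\cK$ as $0,\dots,n$, with $0$ the point, and list its facts as $F_1,\dots,F_f$. Write each fact as $\sigma(i,j)$, taking $j=i$ when $\sigma$ is a concept name. By a computable injection, reserve for $K$ its own variables $e_0,\dots,e_n$ and $g_1,\dots,g_{n+f+1}$ among the $p_i$. The clauses of $K$ are
\begin{align}
&((e_0\imp X)\imp g_1)\imp G \tag{P1}\\
&((e_s\imp X)\imp g_{s+1})\imp g_s &&\text{for }1\leq s\leq n\tag{P2}\\
&((e_i\imp X)\wedge(e_j\imp N_\sigma)\wedge g_{n+t+1})\imp g_{n+t} &&\text{for }F_t=\sigma(i,j)\tag{P3}\\
&g_{n+f+1}.\tag{P4}
\end{align}
As $K$ ranges over $\cK$, these are instances of $3+|\cS|$ shapes. They form a program $\Theta_\cK$.
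\end{con}

Read from conclusion to premise, the clauses put down each label once and then check each fact.

\begin{lem}\label{lem:derivation}
Let $K\in\cK$ and let $h\colon K\to D$ be a homomorphism. Replace the variables of $K$ by arbitrary sentences. Then $G(h(0))$ is derivable from $D$, the link axioms, and the clauses of $K$ taken at the elements $h(0),\dots,h(n)$.
\end{lem}
\begin{proof}
Let $H_s$ be the set of hypotheses $e_i\imp X(h(i))$ for $i<s$. Assume $H_{n+1}$, and let $F_t=\sigma(i,j)$. Then $e_j\imp N_\sigma(h(i))$ follows from the link axioms. For a concept name this is because $\sigma(h(i))$ is a fact of $D$. For a role it is because $e_j$ gives $X(h(j))$, and $\sigma(h(i),h(j))$ is a fact of $D$. So (P3) at $h(i)$ gives $g_{n+t+1}\imp g_{n+t}$. Starting from (P4), we derive $g_{n+1}$ from $H_{n+1}$.

Now suppose $g_{s+1}$ is derivable from $H_{s+1}$. Discharging the last hypothesis gives $(e_s\imp X(h(s)))\imp g_{s+1}$ from $H_s$. If $s\geq1$, then (P2) at $h(s)$ gives $g_s$ from $H_s$. If $s=0$, then (P1) at $h(0)$ gives $G(h(0))$ with no hypotheses left.
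\end{proof}

\begin{lem}\label{lem:countermodel}
Suppose that no $K\in\cK$ has a homomorphism to $D$ sending its point to $a$. Then $\Theta_\cK$ has a model on the set $D$ and a poset $W$ with root $o$ such that
\begin{enumerate}
\item $o\notin\sem G_a$;
\item $\sem{N_A}_b=W$ for each fact $A(b)$, and $\sem X_c\subseteq\sem{N_R}_b$ for each fact $R(b,c)$.
\end{enumerate}
\end{lem}
\begin{proof}
The poset $W$ is a tree. Above its root $o$ are the worlds $(K,h)$, where $K\in\cK$ has elements $0,\dots,n$ and $h=(h_0,\dots,h_{s-1})$ is a sequence in $D$ with $h_0=a$ and $1\leq s\leq n+1$. For each $K$ these are ordered by extension. Call $h$ \emph{complete} if $s=n+1$. Above each $(K,h)$ with $h$ complete there are leaves $(K,h,j)$ for $0\leq j\leq n$.

Let the variable $e_j$ of $K$ hold exactly at the leaves $(K,h,j)$. Let $\sem X_b$ be the set of all leaves $(K,h,j)$ with $h_j=b$. Let $\sem{N_R}_b$ be the union of the $\sem X_c$ over the facts $R(b,c)$. Let $\sem{N_A}_b$ be $W$ if $A(b)$ is a fact, and empty otherwise. Let $\sem G_b=W$ for $b\neq a$, and $\sem G_a=W\setminus\{o\}$. Then (1) and (2) hold.

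Suppose that $h_j$ is defined. Some leaf with last entry $j$ lies above $(K,h)$, and all such leaves agree on $h_j$. Hence, at the world $(K,h)$ and the element $b$,
\begin{equation}\label{eq:labels}
\begin{aligned}
e_j\imp X&\text{ holds iff }b=h_j,\\
e_j\imp N_R&\text{ holds iff }R(b,h_j)\text{ is a fact},\\
e_j\imp N_A&\text{ holds iff }A(b)\text{ is a fact}.
\end{aligned}
\end{equation}

It remains to interpret the goals of $K$. For $s\leq n$, a \emph{witness} against $g_s$ is a world $(K,h)$ with $h$ of length $s$. For $1\leq t\leq f+1$, a witness against $g_{n+t}$ is a world $(K,h)$ with $h$ complete that fails to preserve one of $F_t,\dots,F_f$. Let each goal fail exactly at and below its witnesses. By hypothesis no complete $h$ is a homomorphism. So, for every $s\leq n+1$, each $(K,h)$ with $h$ of length $s$ is a witness against $g_s$. All remaining variables are false everywhere.

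There is no witness against $g_{n+f+1}$, so (P4) holds. For each of the other clauses we show that the premise fails wherever the conclusion does.

The conclusion of (P1) fails only at $o$, for the element $a$. At the later world $(K,(a))$, the formula $e_0\imp X$ holds and $g_1$ fails. So the premise fails at $o$.

For (P2), let $g_s$ fail at $w$ and let $b\in D$. Choose a witness $(K,h)\geq w$ and extend $h$ by $b$. At the resulting world $e_s\imp X$ holds for $b$, and $g_{s+1}$ fails. So the premise fails at $w$.

For (P3), let $g_{n+t}$ fail at $w$, with witness $(K,h)\geq w$. Suppose the premise held at $w$ for $b$. Then it would hold at $(K,h)$. By \eqref{eq:labels}, its first two conjuncts give $b=h_i$ and show that $h$ preserves $F_t$. The third shows that $h$ preserves $F_{t+1},\dots,F_f$. This contradicts the choice of $h$.
\end{proof}

\section{Words as Truth Values}
\label{sec:words}

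A program has infinitely many shared variables, while an ontology can carry only finitely many truth values along a role. We therefore express all of the variables as formulas in finitely many. This is the step that uses disjunction.

\begin{con}[The Ladder]\label{con:ladder}
Let $\Sigma=\{1,\dots,\nu\}$ be a nonempty alphabet, and let indices $i,j$ range over the integers modulo $2\nu+1$. The sets $\{i,i+\alpha\}$ with $\alpha\in\Sigma$ have two elements. They are distinct for distinct pairs $(i,\alpha)$, because no sum of two letters is divisible by $2\nu+1$. For a tuple $\bar v=(v_i)$ of formulas, put
\[
\mathrm{step}_\alpha(\bar v)_i\;=\;\Big(\bigwedge_{j\notin\{i,i+\alpha\}}v_j\Big)\imp(v_i\vee v_{i+\alpha}).
\]
Starting from variables $Y_i$, define a tuple $t_u$ for each word $u\in\Sigma^*$ by
\[
t_{\varepsilon,i}=Y_i\qquad\qquad t_{u\alpha}=\mathrm{step}_\alpha(t_u).
\]
The \textbf{ladder} $\Lambda$ is the set of pairs $(u,i)$, with the partial order generated by
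\[
(u\alpha,i)<(u,i)\qquad\qquad(u\alpha,i)<(u,i+\alpha).
\]
Let $Y_i$ hold at $z\in\Lambda$ exactly when $z\not\leq(\varepsilon,i)$.
\end{con}

\begin{lem}\label{lem:ladder}
The formula $t_{u,i}$ fails at $z\in\Lambda$ if, and only if, $z\leq(u,i)$. Under any two-valued assignment to the $Y_i$, on the other hand, $t_{u,i}$ is true whenever $u$ has length at least $2$.
\end{lem}
\begin{proof}
We use induction on $u$, the empty word being given. Call $\{j\mid z\leq(u,j)\}$ the \emph{trace} of $z$. By the induction hypothesis, $t_{u\alpha,i}$ fails at $z$ exactly when some $z'\geq z$ has trace $\{i,i+\alpha\}$. It suffices to show that $(u\alpha,i)$ is the only point with this trace.

The trace of $(v,j)$ is empty unless $v$ extends $u$. It is $\{j\}$ if $v=u$. It is $\{j,j+\beta\}$ if $v=u\beta$, and this determines $(j,\beta)$. If $v$ properly extends $u\beta$, then $(v,j)$ lies below two different points with word $u\beta$. Their traces are different two-element sets, so the trace of $(v,j)$ has at least three elements. This proves the first statement.

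Under a two-valued assignment, $\mathrm{step}_\alpha(\bar v)_i$ is false only if the false entries of $\bar v$ are exactly those at $i$ and $i+\alpha$. So at most one entry is false after one step, and none is false after any further step.
\end{proof}

Single out a letter $\$\in\Sigma$, and call a nonempty word without this letter an \textbf{address}. Take one more variable $L$. For each address $u$, put
\[
\pi_u\;=\;L\vee(L\imp t_{u\$,0}).
\]
These formulas can be made to take any prescribed values.

\begin{lem}\label{lem:attach}
Let $W$ be a poset with an up-set $P_u$ for each address $u$. There is a partial order on $W^+=W\sqcup\Lambda$, extending the given orders, and a valuation of $L$ and the $Y_i$, such that
\begin{enumerate}
\item $P\mapsto P\cup\Lambda$ sends up-sets of $W$ to up-sets of $W^+$ and preserves $\top$, $\wedge$, $\vee$ and $\imp$;
\item the value of $\pi_u$ is $P_u\cup\Lambda$ for every address $u$.
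\end{enumerate}
\end{lem}
\begin{proof}
For $w\in W$ and $z\in\Lambda$, put $w<z$ when $(u\$,0)\leq z$ for some address $u$ with $w\notin P_u$. No point of $\Lambda$ is put below a point of $W$. The relation is transitive because each $P_u$ is an up-set. Since $\Lambda$ is an up-set of $W^+$, so is each $P\cup\Lambda$. Preservation of $\top$, $\wedge$ and $\vee$ is clear. An implication whose consequent holds throughout $\Lambda$ has no counterexample in $\Lambda$, so $\imp$ is preserved too.

Give $L$ the value $\Lambda$. Let $Y_i$ be false on $W$, and as in Construction~\ref{con:ladder} on $\Lambda$. Formulas keep their values at points of $\Lambda$, and $\pi_u$ holds there. By Lemma~\ref{lem:ladder}, $\pi_u$ fails at $w\in W$ exactly when $w<(u\$,0)$. Now $(v\$,0)\leq(u\$,0)$ makes $u\$$ a prefix of $v\$$, and for addresses this forces $u=v$. So $w<(u\$,0)$ exactly when $w\notin P_u$.
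\end{proof}

\section{Finite Presentation}
\label{sec:finite}

From now on $L$ and the $Y_i$ are concept names, so that each $\pi_u$ is a concept. There are still infinitely many clauses to be asserted. We first arrange that a finite automaton can list them.

\begin{con}\label{con:automaton}
Let $\Theta$ be a program. Encode a shape number $j$ and a tuple $\bar\imath$ as the word $z(j,\bar\imath)=1^j\#1^{i_1}\#\cdots\#1^{i_m}$. The words with $\bar\imath\in I_j$ form an r.e.\ language. By the standard simulation of Turing machines by string rewriting \cite{Pos47}, one can compute a finite alphabet $\Gamma\supseteq\{1,\#\}$, finitely many rewriting rules over $\Gamma$, and words $\lambda,\mu,\omega$ such that
\[
\bar\imath\in I_j\quad\text{iff}\quad\lambda\,z(j,\bar\imath)\,\mu\to^*\omega .
\]
Let $\Sigma$ be $\Gamma$ with two new letters $*$ and $\$$, numbered as in Construction~\ref{con:ladder}. Take a variable $p_u$ for each address $u$, identifying the old $p_i$ with $p_{1^i}$. Let $\Theta'$ consist of the formulas
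\begin{align*}
&p_{*\omega}\\
&p_{*v'}\imp p_{*v}&&\text{whenever $v$ rewrites to $v'$ in one step}\\
&p_{*\lambda z(j,\bar\imath)\mu}\imp\theta_j(\bar Z,p_{1^{i_1}},\dots,p_{1^{i_m}})&&\text{for all $j$ and \emph{all} tuples $\bar\imath$}.
\end{align*}
Every clause of $\Theta$ follows from $\Theta'$ by modus ponens. Conversely, every model of $\Theta$ extends to one of $\Theta'$. Make $p_{*v}$ true everywhere when $v\to^*\omega$, and make all other new variables false everywhere.

The formulas of $\Theta'$ again have finitely many shapes $\theta$. By adding unused arguments, filled with the address $1$, we may suppose that each shape takes the same number $r$ of addresses. For each shape, the tuples of addresses that occur form a rational subset of the monoid $(\Sigma^*)^r$. In the second line this is the set
\[
(*,*)\,\{(\gamma,\gamma)\mid\gamma\in\Gamma\}^*\,\{(\ell',\ell)\mid\ell\to\ell'\text{ a rule}\}\,\{(\gamma,\gamma)\mid\gamma\in\Gamma\}^* .
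\]
In the third line it is a product of fixed tuples and $m$ loops, each of which appends the letter $1$ to two coordinates.

There is thus a nondeterministic finite automaton with the following properties. It has an initial state $s_0$ and $r$ registers, initially empty. A transition $\tau=(s,k,\alpha,s')$ goes from state $s$ to state $s'$ and appends the letter $\alpha$ to register $k$. Each shape $\theta$ has a set of final states. The register contents reachable at those states are exactly the tuples $(u_1\$,\dots,u_r\$)$ such that $\theta(\bar Z,p_{u_1},\dots,p_{u_r})$ is one of the listed formulas.
\end{con}

\begin{con}\label{con:ontology}
Take a concept name $\St_s$ for each state and a tuple of concept names $V^k=(V^k_i)$ for each register. Take role names $M_0$ and $M_\tau$ for each transition $\tau$. The positive ontology $\cO_\Theta$ has the following axioms.
\begin{enumerate}
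\item[(O1)] $\top\sqsubseteq\exists M_0.\St_{s_0}$, and $Y_i\approx_{M_0}V^k_i$ for all $k$ and $i$.
\item[(O2)] For each $\tau=(s,k,\alpha,s')$, all $i$ and all $k'\neq k$:
\[
\St_s\sqsubseteq\exists M_\tau.\St_{s'}\qquad\mathrm{step}_\alpha(V^k)_i\approx_{M_\tau}V^k_i\qquad V^{k'}_i\approx_{M_\tau}V^{k'}_i .
\]
\item[(O3)] $Z\approx_MZ$ for each of these roles $M$ and each $Z$ among $\bar Z$ and $L$.
\item[(O4)] For each shape $\theta$ of $\Theta'$ and each of its final states $s$:
\[
\St_s\sqsubseteq\theta\big(\bar Z,\;L\sqcup(L\imp V^1_0),\;\dots,\;L\sqcup(L\imp V^r_0)\big).
\]
\end{enumerate}
\end{con}

\begin{thm}[Finite Presentation]\label{thm:finite}
The ontology $\cO_\Theta$ can be computed from the shapes of $\Theta$ and indices for the sets $I_j$. It has the following properties.
\begin{enumerate}
\item It proves every clause of $\Theta$ at every element, with $\pi_{1^i}$ in place of each $p_i$.
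\item Given a model of $\Theta$ on $W$ and $\Delta$, there is a Kripke model of $\cO_\Theta$ on a poset $W^+=W\sqcup\Lambda$, with constant domain $\Delta\times\Xi$ for some nonempty set $\Xi$. In it, each $Z$ in $\bar Z$ has the value $\sem Z_b\cup\Lambda$ at $(b,\xi)$, and the values of $L$ and the $Y_i$ do not depend on the element.
\item In any model of $\cO_\Theta$ in $\Rel$, every element satisfies $\theta_j(\bar Z,\top,\dots,\top)$ for every shape $\theta_j$ of $\Theta$.
\end{enumerate}
\end{thm}
\begin{proof}
Both constructions are effective. Let $\Xi$ be the set of reachable configurations $(s,v_1,\dots,v_r)$ of the automaton, and let $\xi_0$ be the initial one.

For (1), we claim that for each such configuration $\cO_\Theta$ proves
\begin{align*}
\forall x\,\exists y\,\Big(\St_s(y)&\wedge(L(y)\Leftrightarrow L(x))\wedge\bigwedge_{Z}(Z(y)\Leftrightarrow Z(x))\\
&\wedge\bigwedge_{k,i}(V^k_i(y)\Leftrightarrow t_{v_k,i}(x))\Big).
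\end{align*}
For $\xi_0$ this follows from (O1) and (O3). Given such a $y$ and a transition $\tau=(s,k,\alpha,s')$, axiom (O2) provides $y'$ with $M_\tau(y,y')$ and $\St_{s'}(y')$. The names $L$, $\bar Z$ and $V^{k'}$ for $k'\neq k$ have equivalent values at $y$ and $y'$. And $V^k_i(y')$ is equivalent to $\mathrm{step}_\alpha(V^k(y))_i$, hence to $t_{v_k\alpha,i}(x)$. This proves the claim by induction on runs. Applying (O4) at final states and replacing equivalents, we obtain every formula of $\Theta'$ at $x$, with $\pi_u$ in place of $p_u$. The clauses of $\Theta$ follow.

In $\Rel$ every $\pi_u$ is true of every element, by the second part of Lemma~\ref{lem:ladder}. So the third line of $\Theta'$ gives (3).

For (2), extend the given model to one of $\Theta'$, and apply Lemma~\ref{lem:attach} with $P_u=\sem{p_u}$. This gives $W^+$ and the values of $L$ and the $Y_i$. Interpret $\bar Z$ as stated. At an element $(b,\xi)$ with $\xi=(s,v_1,\dots,v_r)$, let $\St_s$ be true at all worlds, let the other state names be false, and let $V^k_i$ have the value of $t_{v_k,i}$. At all worlds, let $M_0$ relate each $(b,\xi)$ to $(b,\xi_0)$. Let $M_\tau$ relate $(b,\xi)$ to $(b,\xi')$ whenever $\tau$ leads from $\xi$ to $\xi'$.

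Then (O1), (O2) and (O3) hold by definition. Suppose that $\xi$ is at a final state of $\theta$, with registers $(u_1\$,\dots,u_r\$)$. The right side of (O4) at $(b,\xi)$ is $\theta$ evaluated at the up-sets $\sem Z_b\cup\Lambda$ and $\sem{p_{u_k}}\cup\Lambda$. The corresponding formula of $\Theta'$ has the value $W$. By Lemma~\ref{lem:attach}(1), the right side of (O4) has the value $W\cup\Lambda=W^+$, as required. Finally, interpret the roles that eliminate implications as in Lemma~\ref{lem:implication}.
\end{proof}

\section{Expressive Completeness}
\label{sec:completeness}

For a set $\cK$ of pointed databases, let $Q_\cK(D)$ be the set of images of the points under all homomorphisms $K\to D$ with $K\in\cK$. An r.e.\ homomorphism-closed query $Q$ equals $Q_\cK$ for the r.e.\ set $\cK=\{(K,k)\mid k\in Q(K)\}$. If $Q$ is also local, the connected members of $\cK$ suffice.

\begin{con}
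Let $\cK$ be r.e. The positive ontology $\cO_\cK$ consists of $\cO_{\Theta_\cK}$, the link axioms of Construction~\ref{con:program}, and the \textbf{sharing axioms}
\[
L\approx_RL\qquad\qquad Y_i\approx_RY_i
\]
for all role names $R$ of $\cS$. Adding sharing axioms for the universal role gives $\cO^U_\cK$.
\end{con}

\begin{prop}\label{prop:main}
Let $D$ be a database and $a\in D$.
\begin{enumerate}
\item If $a\in Q_\cK(D)$, then $\cO^U_\cK,D\vdash G(a)$. If moreover all members of $\cK$ are connected, then $\cO_\cK,D\vdash G(a)$.
\item If $a\notin Q_\cK(D)$, then $G(a)$ fails at some world of a Kripke model of $\cO^U_\cK$ and $D$. The underlying $\cS$-structure of this model is the same at all worlds and is a disjoint union of copies of $D$.
\item In any model of $\cO_\cK$ in $\Rel$, every element satisfies $G$. The structure $D$ itself can be expanded to such a model.
\end{enumerate}
\end{prop}
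\begin{proof}
For (1), let $h\colon K\to D$ send the point to $a$. The sharing axioms give $L(b)\Leftrightarrow L(a)$ and $Y_i(b)\Leftrightarrow Y_i(a)$ for every $b$ in the image of $h$. This is immediate with the universal role. It follows along a path of facts if $K$ is connected. Hence $\pi_u(b)\Leftrightarrow\pi_u(a)$ for all addresses $u$. By Theorem~\ref{thm:finite}(1), the clauses of $K$ hold at each such $b$, with the same sentence $\pi_{1^i}(a)$ in place of $p_i$. Now Lemma~\ref{lem:derivation} gives $G(a)$.

For (2), apply Theorem~\ref{thm:finite}(2) to the model of Lemma~\ref{lem:countermodel}. At all worlds, make each $D\times\{\xi\}$ a copy of $D$, and interpret the constants in one of these copies. The sharing axioms hold because $L$ and the $Y_i$ do not depend on the element. The link axioms hold by Lemma~\ref{lem:countermodel}(2), since the same set $\Lambda$ has been added to the values of $X$ and of each $N_\sigma$. And $G(a)$ fails at $o$.

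For (3), the shape of (P1) with $\top$ for its variables is equivalent to $G$. So the first statement is Theorem~\ref{thm:finite}(3). For the second, let every new concept name hold of all of $D$, and let $M_0$ and the $M_\tau$ be the identity relation. The right side of every axiom then holds everywhere, and Lemma~\ref{lem:implication} supplies the remaining roles.
\end{proof}

\begin{thm}[Expressive Completeness]\label{thm:positive}
A query has the form $\Ans(\cO,C)$ with $\cO$ positive if, and only if, it is r.e., homomorphism-closed and local. In that case $C$ may be taken to be a concept name, and $\cO$ can be computed from an enumerator for the query.
\end{thm}
\begin{proof}
Necessity is Proposition~\ref{prop:necessary}. Conversely, write the query as $Q_\cK$ with $\cK$ an r.e.\ set of connected pointed databases. Then $\Ans(\cO_\cK,G)=Q_\cK$ by Propositions~\ref{prop:main} and~\ref{prop:derivable}.
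\end{proof}

When $\neg$ and $\bot$ are allowed, a distant component can affect the answer by contradicting the ontology. This turns out to be their only contribution.

\begin{thm}\label{thm:general}
A query $Q$ has the form $\Ans(\cO,C)$ for some ontology $\cO$ and concept $C$ if, and only if, there are a template $T$ and an r.e., homomorphism-closed, local query $P$ such that
\[
Q(D)=\begin{cases}P(D)&\text{if there is a homomorphism }D\to T\\ D&\text{otherwise.}\end{cases}
\]
\end{thm}
\begin{proof}
Given $Q=\Ans(\cO,C)$, take $T$ from Proposition~\ref{prop:template}, and put $P(D)=\{a\mid a\in Q(D_a)\}$. By Proposition~\ref{prop:necessary}, $P$ has the three properties and is contained in $Q$. If $D$ does not map to $T$, then $\cO$ and $D$ have no rooted Kripke model, and $Q(D)=D$. Suppose that $D$ maps to $T$ and that $a\notin P(D)$. Take a rooted model of $\cO$ and $D_a$ refuting $C(a)$, and any rooted model of $\cO$ and $D$. In their sum, interpret $D_a$ in the first summand and the rest of $D$ in the second. This shows $a\notin Q(D)$.

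Conversely, write $P=Q_\cK$ with the members of $\cK$ connected. Take a new concept name $B_t$ for each $t\in T$, and add to $\cO_\cK$ the \textbf{colouring axioms}
\[
\top\sqsubseteq\bigsqcup_{t\in T}B_t\qquad B_t\sqcap A\sqsubseteq\bot\qquad B_t\sqcap\exists R.B_{t'}\sqsubseteq\bot,
\]
the last two whenever $A(t)$, respectively $R(t,t')$, fails in $T$. If $D$ does not map to $T$, then a case analysis on the colours of its finitely many elements derives $\bot$. If $a\in P(D)$, then $G(a)$ is derivable as before. If $h\colon D\to T$ is a homomorphism and $a\notin P(D)$, then colour each copy of $D$ in the model of Proposition~\ref{prop:main}(2) according to $h$. This satisfies the colouring axioms and refutes $G(a)$.
\end{proof}

Every double olog has top proarrows, so the universal role requires no further structure. For queries returning $k$-tuples, the notions \emph{r.e.} and \emph{homomorphism-closed} are defined as before.

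\begin{thm}\label{thm:universal-role}
Let $k\geq1$. A $k$-ary query $Q$ is r.e.\ and homomorphism-closed if, and only if, there are a positive ontology $\cO$ with the universal role and concept names $G_1,\dots,G_k$ such that $(a_1,\dots,a_k)\in Q(D)$ exactly when
\[
G_1(a_1)\vee\dots\vee G_k(a_k)
\]
is valid in every model of $\cO$ and $D$ in a FOML double olog.
\end{thm}
\begin{proof}
Necessity is proved as in Proposition~\ref{prop:necessary}. For the converse, add concept names $H_1,\dots,H_k$ to the data signature. Let $D[\bar a]$ be $D$ with the further facts $H_i(a_i)$, pointed at $a_1$. Put $\cK=\{K[\bar c]\mid\bar c\in Q(K)\}$. Homomorphisms preserve the marks $H_i$. Hence $a_1\in Q_\cK(D[\bar a])$ exactly when $\bar a\in Q(D)$.

Let $\cO$ be $\cO^U_\cK$ together with $G\sqsubseteq G_1$ and all $\top\sqsubseteq H_i\sqcup G_i$. Suppose $\bar a\in Q(D)$, and argue by cases. Either some $G_i(a_i)$ holds, or all $H_i(a_i)$ hold. In the latter case $G(a_1)$ follows by Proposition~\ref{prop:main}(1), and so does $G_1(a_1)$.

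If $\bar a\notin Q(D)$, take the model of Proposition~\ref{prop:main}(2) for $D[\bar a]$. There the $H_i$ do not depend on the world. Interpret $G_i$ as the complement of $H_i$, adding $G$ in the case $i=1$. The new axioms hold, and every $G_i(a_i)$ fails at the world where $G(a_1)$ does.
\end{proof}

\begin{rem}
Take any r.e.\ first-order theory, classical or intuitionistic, and any formula with $k\geq1$ free variables. Their certain answers are r.e.\ and homomorphism-closed, by the argument of Proposition~\ref{prop:necessary}. So Theorem~\ref{thm:universal-role} is a converse to the interpretation of description logic in \cite{Lam26}. As far as these answers are concerned, description logic with the universal role can replace the whole first-order language of the olog.
\end{rem}

In fact the ontology need not vary with the query.

\begin{cor}\label{cor:universal}
For each data signature there is one positive ontology $\cO$ such that every r.e., homomorphism-closed, local query is $\Ans(\cO,C)$ for some concept $C$. The set of concepts $C$ for which $\cO$ entails $\top\sqsubseteq C$ in FOML double ologs is r.e.-complete.
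\end{cor}
\begin{proof}
Let $\cK_e$ be the $e$-th r.e.\ set of connected pointed databases. Add role names $S$ and $S'$ to the data signature. For a pointed database $(D,a)$, let $D\langle a,e\rangle$ be $D$ with new elements $c_0,\dots,c_e$ and facts $S'(a,c_0)$ and $S(c_i,c_{i+1})$, pointed at $c_e$. Let $\cK$ be the set of all $K\langle k,e\rangle$ with $(K,k)\in\cK_e$, and let $\cO=\cO_\cK$.

Following the path backwards from the point shows that a pointed homomorphism $K\langle k,e'\rangle\to D\langle a,e\rangle$ exists exactly when $e'=e$ and $(K,k)$ maps to $(D,a)$. Put $C_e=\forall S'.\forall S.\cdots\forall S.G$, with $e$ occurrences of $S$. By the rules for $\forall$ and $\imp$, we have $\cO,D\vdash C_e(a)$ exactly when $\cO,D\langle a,e\rangle\vdash G(c_e)$. Hence $\Ans(\cO,C_e)=Q_{\cK_e}$.

Finally, $\cO$ entails $\top\sqsubseteq C_e$ exactly when $C_e$ is certain on the one-element database without facts. This happens exactly when that database belongs to $\cK_e$, which is an r.e.-complete condition on $e$.
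\end{proof}

\section{Schemas \& Instances}
\label{sec:instances}

Whatever the schema proves is true in its instances, so $\Ans(\cO,C)$ is contained in $\AnsR(\cO,C)$. One might hope to learn something further about the first query from the second, for which there are algorithms. For positive ontologies, containment is all that can be said.

\begin{thm}\label{thm:pairs}
Let $P$ and $Q$ be queries. There are a positive ontology $\cO$ and a concept $C$ with
\[
\Ans(\cO,C)=P\qquad\text{and}\qquad\AnsR(\cO,C)=Q
\]
if, and only if, $P$ is r.e., homomorphism-closed and local; $Q$ is a local template query; and $P\subseteq Q$. The ontology and concept can be computed from an enumerator for $P$ and a pair $(T,T_0)$ defining $Q$.
\end{thm}
\begin{proof}
Necessity follows from Propositions~\ref{prop:necessary} and~\ref{prop:template}. Conversely, write $P=Q_\cK$ with the members of $\cK$ connected. Take new concept names $\Err$ and $G'$. Let $\cO'$ consist of the colouring axioms for $T$, with $\Err$ in place of $\bot$ and of an empty disjunction, together with
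\[
\Err\approx_R\Err\quad(R\in\cS)\qquad\quad\Err\sqsubseteq G'\qquad\quad B_t\sqsubseteq G'\quad(t\notin T_0).
\]
Put $\cO=\cO_\cK\cup\cO'$ and $C=G\sqcap G'$.

First, $\cO',D\vdash G'(a)$ whenever $a\in Q(D)$. Indeed $a\in Q(D_a)$ by locality, and we may argue by cases on the colours of the elements of $D_a$. A colouring that is not a homomorphism gives $\Err$ at some element of $D_a$, and hence at $a$. A colouring that is a homomorphism sends $a$ outside $T_0$. Both give $G'(a)$.

If $a\in P(D)$, then $a\in Q(D)$, so both $G(a)$ and $G'(a)$ are derivable. If $a\notin P(D)$, take the model of Proposition~\ref{prop:main}(2), and make $\Err$, $G'$ and all $B_t$ true everywhere. This refutes $C(a)$. Hence $\Ans(\cO,C)=P$.

In $\Rel$ the concept $G$ always holds, by Proposition~\ref{prop:main}(3). So $Q\subseteq\AnsR(\cO,C)$. If $a\notin Q(D)$, choose $h\colon D\to T$ with $h(a)\in T_0$. Expand $D$ to a model of $\cO_\cK$ and colour it by $h$. Let $\Err$ be empty and let $G'$ be $h^{-1}(T\setminus T_0)$. This is a model of $\cO$ in $\Rel$ refuting $C(a)$.
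\end{proof}

Equality of the queries $\AnsR(\cO,C)$ is decidable \cite{BCLW14}. The next result shows that no r.e.\ system of rewrite rules can be sound and complete for equality of the queries $\Ans(\cO,C)$.

\begin{cor}\label{cor:pi2}
Suppose that $\cS$ contains a concept name and a role name. For positive ontologies, each of the conditions
\[
\Ans(\cO,C)=\AnsR(\cO,C)\qquad\qquad\Ans(\cO,C)=\Ans(\cO',C')
\]
is $\Pi^0_2$-complete.
\end{cor}
\begin{proof}
Each asserts the equality of two uniformly r.e.\ sets, and so is $\Pi^0_2$. Let $Q$ return the elements from which an $R$-path leads to $A$. This is $\AnsR(\{A\sqsubseteq G,\ \exists R.G\sqsubseteq G\},G)$, hence a local template query. Let $P_e$ require in addition that the length of the path lie in the $e$-th r.e.\ set of numbers. Testing on single paths with $A$ only at the end shows that $P_e=Q$ exactly when this set is $\mathbb N$, a $\Pi^0_2$-complete condition. Theorem~\ref{thm:pairs} for the pair $(P_e,Q)$ reduces this condition to the first problem. Comparing with a fixed ontology for $(Q,Q)$ reduces it to the second.
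\end{proof}

Likewise, each $\AnsR(\cO,C)$ is either in P or coNP-complete, by \cite{BCLW14} and the dichotomy theorem \cite{Bul17,Zhu20}. In double ologs every r.e.\ degree of difficulty occurs. The encoding below is of the kind used by Bodirsky and Grohe \cite{BG08}.

\begin{cor}
Every r.e.\ language $\mathcal L\subseteq\{0,1\}^*$ is equivalent, under polynomial-time Turing reductions, to the evaluation of some $\Ans(\cO,G)$ with $\cO$ positive. One role name and four concept names suffice for the data signature.
\end{cor}
\begin{proof}
Take a role $R$ and concept names $\mathit{Begin}$, $\mathit{End}$, $A_0$ and $A_1$. A \emph{grading} of a connected database is a map to $\mathbb Z$ that increases by one along $R$. It is unique up to a shift if it exists. Mark each level with the concept names that hold of some element on it. Let $a\in Q(D)$ when $D_a$ has no grading, or some level is marked with both $A_0$ and $A_1$, or some consecutive levels are marked $\mathit{Begin},A_{w_1},\dots,A_{w_n},\mathit{End}$ with $w_1\cdots w_n\in\mathcal L$.

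This query is r.e.\ and local. It is homomorphism-closed, because gradings pull back along homomorphisms and marks are preserved. So Theorem~\ref{thm:positive} applies. The first two conditions can be tested in polynomial time. When they fail, each pair of levels determines at most one word to be tested for membership in $\mathcal L$. Conversely, a word belongs to $\mathcal L$ exactly when $Q$ is nonempty on the marked path that spells it.
\end{proof}

\section{Dependent Products \& Coproducts}
\label{sec:fragments}

The connectives $\forall$ and $\neg$ come from dependent products, and $\sqcup$ comes from cocartesian structure. The results above need both kinds. In this section the ontology and concept are fixed, and complexity is measured in the size of the database.

Call a propositional formula \textbf{simple} if it is built with $\top$, $\bot$, $\wedge$ and $\imp$. Write $\vdash_0$ for intuitionistic propositional derivability. We use three classical facts. In finitely many atoms there are only finitely many simple formulas up to equivalence \cite{Die66,McK68}. If $\alpha\vdash_0\beta$ with $\alpha$ and $\beta$ simple, then there is a simple interpolant in their common atoms \cite{RdL89}. And $\vdash_0$ is in PSPACE, and is PSPACE-hard already for purely implicational formulas \cite{Sta79}.

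\begin{thm}\label{thm:fragments}
Let $\cO$ be an ontology and $C$ a concept, without the universal role.
\begin{enumerate}
\item If $\cO$ and $C$ omit $\forall$ and $\neg$, then $\Ans(\cO,C)=\AnsR(\cO,C)$, and this query is in coNP.
\item If $\cO$ and $C$ omit $\sqcup$, then $\Ans(\cO,C)$ is in PSPACE. For some data signature and some such $\cO$ and $C$, it is PSPACE-complete.
\end{enumerate}
\end{thm}
\begin{proof}
In (1) all axioms and the goal are coherent, and coherent logic is complete for models in sets \cite[\S D1.5]{Joh02}. Now apply Proposition~\ref{prop:template}.

For (2), let $\Sub$ be as in the proof of Proposition~\ref{prop:template}. Treat the expressions $E(b)$ with $E\in\Sub$ as propositional atoms. Consider the simple formulas in the atoms $E(x)$ whose first-order readings $\cO$ proves for all $x$. Let $\phi(x)$ be the conjunction of representatives of their finitely many equivalence classes. Let $\eta_R(b,c)$ be the conjunction of the formulas
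\[
(\forall R.E)(b)\imp E(c)\qquad\qquad E(c)\imp(\exists R.E)(b)
\]
for which the quantified concept lies in $\Sub$. Let $\Phi_D$ consist of the facts $A(b)$ of $D$, all $\phi(b)$ for $b\in D$, and all $\eta_R(b,c)$ for facts $R(b,c)$. Its size is polynomial in that of $D$. It suffices to prove that
\[
\cO,D\vdash C(a)\quad\text{iff}\quad\Phi_D\vdash_0C(a).
\]
From right to left this holds because $\cO$ and $D$ prove the reading of each member of $\Phi_D$.

For the converse, suppose $\Phi_D\nvdash_0C(a)$. Fix an uncountable set of names. A \emph{stage} consists of a countable set of names containing $D$, a set of role facts containing those of $D$, and a consistent set $\Phi\supseteq\Phi_D$ of simple formulas about these names. We require that $\Phi$ contain $\phi(b)$ for each name and $\eta_R(b,c)$ for each role fact. Given a stage, a name $b$ in it and a new name $c$, put $\delta=\phi(c)\wedge\eta_R(b,c)$. We make two claims about concepts in $\Sub$.

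\emph{If $\Phi,\delta\vdash_0E(c)$, then $\Phi\vdash_0(\forall R.E)(b)$.} The atoms common to $\Phi$ and $\delta\imp E(c)$ all concern $b$. Interpolation gives a simple $\psi(b)$ with $\Phi\vdash_0\psi(b)$ and $\psi(b),\delta\vdash_0E(c)$. The reading of $\delta$ follows from $\cO$ and $R(b,c)$. So $\cO$ proves $\psi(x)\imp(\forall R.E)(x)$. This simple formula therefore follows propositionally from $\phi(x)$, and the claim results.

\emph{If $\Phi\vdash_0(\exists R.E)(b)$, then adding $\delta$ and $E(c)$ to $\Phi$ yields no new simple consequence $\chi$ about the old names.} Suppose $\delta\wedge E(c)\vdash_0\bigwedge\Phi_0\imp\chi$ with $\Phi_0\subseteq\Phi$ finite, and take a simple interpolant $\psi(b)$. Then $\cO$ proves $(\exists R.E)(x)\imp\psi(x)$. As before, $\Phi\vdash_0\psi(b)$, and so $\Phi\vdash_0\chi$.

Call a stage \emph{full} if, whenever $\Phi\vdash_0(\exists R.E)(b)$, it has a fact $R(b,c)$ with $\Phi\vdash_0E(c)$. By countably many uses of the second claim, every stage has a full extension with the same simple consequences about the old names. Order the full stages by inclusion, and let $A(b)$ hold at a stage when $\Phi\vdash_0A(b)$. This is a Kripke model of $D$.

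By induction on $E\in\Sub$, the assertion $E(b)$ holds at a full stage exactly when $\Phi\vdash_0E(b)$. For $\top$, $\bot$ and $\sqcap$, use $\phi(b)$ and consistency. For $\neg E$, the formula $\phi(b)$ makes $(\neg E)(b)$ equivalent to $E(b)\imp\bot$; and if this is not derivable, then $E(b)$ can be added consistently. For $\exists R.E$, use fullness in one direction and $\eta_R$ in the other. For $\forall R.E$, one direction uses $\eta_R$. In the other, the first claim gives a later stage with a new successor $c$ at which $E(c)$ is not derivable, and this stage has a full extension with the same property.

Each inclusion of $\cO$ follows from $\phi$, so we have a model of $\cO$. In it $C(a)$ fails at a full extension of the stage $\Phi_D$. This proves the upper bound.

For hardness, represent an implicational formula $\chi$ by the database of its subformulas. Each implication is marked $\mathit{Imp}$, and is linked by roles $R_1$ and $R_2$ to its antecedent and consequent. Take the ontology
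\[
V_1\approx_{R_1}V\qquad V_2\approx_{R_2}V\qquad\mathit{Imp}\sqcap(V_1\imp V_2)\sqsubseteq V\qquad\mathit{Imp}\sqcap V\sqcap V_1\sqsubseteq V_2 .
\]
With the data it proves $V(\alpha\imp\beta)\Leftrightarrow(V(\alpha)\imp V(\beta))$ for each subformula $\alpha\imp\beta$. So $V(\chi)$ is derivable if $\chi$ is a theorem. Otherwise take a Kripke countermodel to $\chi$. At each subformula, give $V$ the value of that subformula. Give $V_1$ and $V_2$ the values of its antecedent and consequent, or the empty value at a variable. This is a model refuting $V(\chi)$.
\end{proof}

\section{Conclusion \& Prospectus: The Role of Excluded Middle}

The familiar limits on the expressive power of $\mathcal{ALC}$ depend on excluded middle as well as on its restricted syntax. In a FOML double olog, finitely many concepts can generate infinitely many truth values, and Theorem~\ref{thm:finite} uses them to compute. No data instance in $\Rel$ displays this computation, because the formulas of the ladder all become true there after two steps.

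For the design of schemas this leaves a choice. One may require the lattices of propositions to be Boolean. Classical logic is then sound, and the certain answers are those of $\Rel$. One may restrict the connectives as in Theorem~\ref{thm:fragments}. Or one may keep the full structure, and accept that reasoning with a single fixed ontology can be undecidable.

Two questions remain open here. Theorem~\ref{thm:fragments} gives the complexity of the queries definable without $\sqcup$, but not an intrinsic description of them. And \cite[\S15]{Lam26} proposes to drop the assumption that ologs are locally posetal. An answer would then carry a set of proofs, and one can ask which such families of sets are definable by a finite ontology.

\end{document}
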